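\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\var}[1]{\operatorname{Var}\left[#1\right]}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\error}{\tilde{\varepsilon}}

\title{A one-line proof of the linear scaling of extent sampling\\
for volumes in $n$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of a star-shaped body in $n$ dimensions can be estimated by
averaging the $n$th power of its extent over random directions. Arun and
Venkatapathi proved that $\mathcal{O}(n)$ directions suffice for a given
relative error, when the extents have a fixed density lying between two
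positive constants on an interval. We prove their theorem by one chain of
inequalities involving a single moment. The proof needs no upper bound on
the density, no preliminary lemma and no large-$n$ approximation. It gives
the explicit bound $(n+1)/\fmin$ on the relative variance of a sample, in
every dimension and for every ratio of the largest to the smallest extent.
\end{abstract}

\section{Introduction}

Quadrature on a grid ceases to be a practical way of finding volumes once
the dimension is large, and random sampling takes its place. For convex
bodies, Markov chain methods achieve this in polynomial time
\cite{lovasz2003}. A more elementary method, which does not need convexity,
measures the distance from an origin to the boundary in independent random
directions. It goes back at least to Fok and Crevier \cite{fok1989}, was
developed further in \cite{jaekel2011,rabiei2019}, and has been applied to
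the parameter spaces of neural networks \cite{scherlis2025}.

Arun and Venkatapathi \cite{arun2020} analyzed this method under the name
$n$-sphere Monte Carlo (NSMC). Their main result
\cite[Theorem~4.2]{arun2020} concerns a random variable $X$ whose density
$f$ is supported on $[1/\lambda,1]$, with $1<\lambda<\infty$ and
$0<\fmin\le f\le\fmax$ on that interval. For integers
$k\gg1/(\lambda-1)$, it gives
\begin{equation}\label{eq:original}
  \frac{\sqrt{\var{X^k}}}{\E{X^k}}\le c\sqrt{k},
\end{equation}
and their proof yields $c\approx\sqrt{\fmax}/\fmin$. That proof is already
short. It establishes two-sided bounds on the moments, applies the upper
bound at order $2k$ and the lower bound at order $k$, and then takes $k$
large to remove $\lambda$ from the resulting quotient. We know of no simpler
earlier proof.\footnote{All comparisons and statement numbers refer to the
arXiv text \cite{arun2020}. The full text of the journal version
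\cite{isaac2023} was not available to us.}

The proof given here works with the mean $\mu=\E{X^k}$ alone. It starts from
the inequality $\var{Y}\le\mu(1-\mu)$ for a variable $Y\in[0,1]$ of mean
$\mu$. This inequality is classical. It underlies the comparison of crude
and hit-or-miss Monte Carlo \cite[Chapter~5]{hammersley1964}, is a case of
the Bhatia--Davis inequality \cite{bhatia2000}, and is routinely used to
count samples, for instance in \cite[Section~7.5]{narayanan2026}. Our
observation is that the factor $1-\mu$ should be kept, because it is itself
at most $(k+1)\mu/\fmin$, whatever the value of $\lambda$. The only estimate
on the density that we share with \cite{arun2020} is the use of $f\ge\fmin$
under an integral. The upper moment bound, the constant $\fmax$ and the
asymptotic step all disappear. The complete proof is the one following
Theorem~\ref{th:main}. Appendix~\ref{app:constant}, which is not needed for
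it, finds the best coefficient of $1/\fmin$.

\section{Terms and symbols}

\begin{description}
\item[$S^{n-1}$, $v_n$] denote the unit sphere of $\mathbb{R}^n$ and the
  volume of the unit ball, for $n\ge2$.
\item[extent function] A bounded measurable map $S:S^{n-1}\to[0,\infty)$.
  It describes the body
  $\{\rho\hat{s}:\hat{s}\in S^{n-1},\ 0\le\rho\le S(\hat{s})\}$.
\item[extent density] The probability density of $R=S(\hat{s})$, where
  $\hat{s}$ is uniform on $S^{n-1}$.
\item[relative variance] The ratio $\var{Y}/(\E{Y})^2$, for a random
  variable $Y$ with nonzero mean.
\end{description}

\section{Estimation of volume}

\subsection{Problem statement}

We can evaluate the extent function of a body, and want its volume $V>0$ to
a prescribed relative root-mean-square (RMS) error.

\subsection{Solution}

Integration in polar coordinates gives
\begin{equation}
  V=\int_{S^{n-1}}\int_0^{S(\hat{s})}\rho^{n-1}\dif\rho\dif\hat{s}
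   =v_n\,\E{R^n}.
\end{equation}
Hence $N$ independent extents $R_1,\dots,R_N$ provide the unbiased NSMC
estimate \cite{fok1989,arun2020}
\begin{equation}
  V_N=\frac{v_n}{N}\sum_{i=1}^N R_i^n .
\end{equation}

\section{Analysis}

By independence, the relative RMS error $\error$ of $V_N$ satisfies
\begin{equation}\label{eq:error}
  \error^{\,2}=\frac{\var{V_N}}{V^2}
  =\frac1N\,\frac{\var{R^n}}{(\E{R^n})^2}.
\end{equation}

\subsection{Normalization of the extents}

Multiplying $R$ by a positive constant leaves \eqref{eq:error} unchanged.
As in \cite{arun2020}, an extent density supported on an interval may
therefore be taken to be supported on $[1/\lambda,1]$. We also admit
$\lambda=\infty$, with $1/\lambda=0$.

\subsection{Dependence of the relative error on dimension}

\begin{theorem}\label{th:main}
Let $1<\lambda\le\infty$. Let $X$ have a density $f$ supported on
$[1/\lambda,1]$, with $f\ge\fmin>0$ on that interval. Then for every real
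$k>0$,
\begin{equation}\label{eq:main}
  \frac{\var{X^k}}{(\E{X^k})^2}\le\frac{k+1}{\fmin}.
\end{equation}
In particular, \eqref{eq:original} holds for all $k\ge1$ with
$c=\sqrt{2/\fmin}$.
\end{theorem}

\begin{proof}
Put $\mu=\E{X^k}>0$. Since $\lambda^{-k-1}\le X^k\le1$, we have
$\E{X^{2k}}\le\mu$ and $\mu\ge\lambda^{-k-1}$. Using these two facts and
then $1\le f/\fmin$,
\begin{equation}\label{eq:chain}
  \frac{\var{X^k}}{\mu}\;\le\;1-\mu\;\le\;1-\lambda^{-k-1}
  \;=\;(k+1)\int_{1/\lambda}^1x^k\dif x\;\le\;\frac{k+1}{\fmin}\,\mu .
\end{equation}
Divide by $\mu$.
\end{proof}

The constant of \cite{arun2020} is recovered too. The coefficient of
$\sqrt{k}$ given by \eqref{eq:main} is $\sqrt{(1+1/k)/\fmin}$, which tends
to $1/\sqrt{\fmin}\le\sqrt{\fmax}/\fmin$ as $k$ grows. The sample count of
\cite[Proposition~4.3]{arun2020} now takes the following explicit form.

\begin{proposition}\label{th:samples}
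Suppose the normalized extent density of a body in $\mathbb{R}^n$ satisfies
the hypothesis of Theorem~\ref{th:main}, and let $\delta>0$. Then
$\error\le\delta$ whenever
\[
  N\ge\frac{n+1}{\fmin\,\delta^2}.
\]
\end{proposition}

\begin{proof}
Substitute \eqref{eq:main}, with $X=R$ and $k=n$, into \eqref{eq:error}.
\end{proof}

The chain \eqref{eq:chain} also gives a geometric reason for the linear
scaling. For $k=n$, the mean $\mu=V/v_n$ is the fraction of the enclosing
unit ball that the body fills. Comparing the second and last members of
\eqref{eq:chain} shows that the unfilled part of the ball has at most
$(n+1)/\fmin$ times the volume of the body. The first inequality says that
sampling an extent has no more variance than testing whether a uniform
point of the ball lies in the body.

\section{Examples}

\subsection{Bounded extent densities}

Linear growth is the true order for every density admitted in
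\cite[Theorem~4.2]{arun2020}. For such a density, integrating the pointwise
bounds on $f$ gives $\E{R^n}\le\fmax/(n+1)$ and
$\E{R^{2n}}\ge\fmin(1-1/\lambda)/(2n+2)$. The relative variance of $R^n$ is
thus at least
\[
  \frac{\fmin(1-1/\lambda)}{2\fmax^2}\,(n+1)-1 .
\]

\subsection{Arcsine extent density}

The density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$ is tested numerically in
\cite{arun2020}. It is unbounded, so the argument there does not cover it.
Theorem~\ref{th:main} applies with $\lambda=\infty$ and $\fmin=2/\pi$, and
shows that $N\ge\pi(n+1)/(2\delta^2)$ samples suffice.

\subsection{Beta extent density}

Unlike the upper bound on $f$, the lower bound cannot simply be omitted.
The density $6x(1-x)$ on $[0,1]$ has moments $\E{R^k}=6/((k+2)(k+3))$, so
the relative variance of $R^n$ is asymptotic to $n^2/24$.

\appendix
\section{The best coefficient}\label{app:constant}

Theorem~\ref{th:main} gives up a factor of less than two in exchange for its
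short proof. We recover that factor here, again without an upper bound on
$f$.

\begin{proposition}
Under the hypothesis of Theorem~\ref{th:main}, with $a=1/\lambda$ and $k>0$,
\begin{align}
  \frac{\E{X^{2k}}}{(\E{X^k})^2}
  &\le\frac{1}{\fmin}\,\frac{(k+1)^2}{2k+1}\,
      \frac{1-a^{2k+1}}{(1-a^{k+1})^2},\label{eq:second}\\
  \frac{\var{X^k}}{(\E{X^k})^2}
  &\le\frac{1}{\fmin}\,\frac{(k+1)^2}{2k+1}.\label{eq:sharp}
\end{align}
For each $k$, no smaller coefficient of $1/\fmin$ makes \eqref{eq:sharp}
valid for all $\lambda$ and $f$.
\end{proposition}

\begin{proof}
Write $m=\fmin$, $\mu=\E{X^k}$ and
\[
  A=\int_a^1x^k\dif x=\frac{1-a^{k+1}}{k+1},\qquad
  B=\int_a^1x^{2k}\dif x=\frac{1-a^{2k+1}}{2k+1},
\]
so that $A\le2B$. Let $t=\int_a^1x^k(f(x)-m)\dif x\ge0$. Then $\mu=mA+t$,
and $\E{X^{2k}}\le mB+t$ because $x^{2k}\le x^k$. Hence
\[
  \mu^2\ge m^2A^2+2mAt\ge\frac{mA^2}{B}(mB+t)\ge\frac{mA^2}{B}\,\E{X^{2k}},
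\]
which is \eqref{eq:second}. Next,
$0\le X^k-a^k\le(1-a^{k+1})X^k$, and so
\[
  \var{X^k}\le\E{(X^k-a^k)^2}\le(1-a^{k+1})^2\,\E{X^{2k}}.
\]
Together with \eqref{eq:second}, this gives \eqref{eq:sharp}.

For optimality, take $0<m<1$ and $0<a<1/2$. Start with the constant $m$ on
$[a,1]$, and add the missing probability mass uniformly on $[a,2a]$. As
$a\to0$, the moments of orders $k$ and $2k$ tend to $m/(k+1)$ and
$m/(2k+1)$. Thus $m$ times the relative variance tends to
$(k+1)^2/(2k+1)-m$. Now let $m\to0$.
\end{proof}

Subtracting $1$ from both sides of \eqref{eq:second} gives the intermediate
estimate \cite[(4.9)]{arun2020} with $\fmax$ replaced by $\fmin$. Also,
$(n+1)^2/(2n+1)\le n$ for $n\ge2$. Therefore \eqref{eq:sharp} shows that the
error bound $\error\le(\sqrt{\fmax}/\fmin)\sqrt{n/N}$ of
\cite[(4.11)]{arun2020} holds without approximation in every dimension
$n\ge2$.

\end{document}
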